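# A Traveling-Salesman Exponent for the Dynamic Regret of Learning Smooth Control-Affine Systems under Time-Invariant Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the optimal dynamic regret for identifying and controlling a deterministic control-affine system along a single trajectory, when the cost is time-invariant and the best mode of operation is unknown. If the state has dimension $d\ge2$ and the unknown drift has smoothness $\nu\ge1$, the minimax regret against the clairvoyant controller is
$$\Theta\big(T^{(d-1)/(d-1+\nu)}\big).$$
If the input gain is also unknown and the inputs are bounded, the same rate holds up to a logarithmic factor. We assume measured states, Lipschitz dynamics, and a bounded unknown term. We also assume that the true system is dissipative, with bounded Lipschitz storage, with respect to some bounded trajectory that it can track exponentially. That trajectory is unknown and may be aperiodic. The exponent comes from the length of a tour through the states where the dynamics must be measured. The lower bound holds for one fixed bilinear system with one fixed polynomial cost. Our algorithm needs no resets or persistent excitation and tolerates bounded noise, but we do not claim that it is computationally efficient.

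## I. Introduction

Robots are often asked to operate economically in conditions they have never measured. An aircraft that loiters in an unknown wind field does not know in advance where it should fly. It has to find out during the mission, and it can measure the wind at a location only by going there.

Zhou and Tzoumas [1] proposed a suitable benchmark for such tasks: a clairvoyant controller that knows the unknown dynamics and experiences them along its own trajectory. They proved $O(T^{3/4})$ regret for model predictive control (MPC) with online least squares, and left tightness open. Their assumptions require every candidate model to be controllable to zero cost. The clairvoyant controller then pays a bounded total, and the proof can discard its cost.

In this paper, the clairvoyant controller may pay a cost linear in $T$, and its mode of operation depends on the unknown dynamics. The learner must therefore search for that mode as well as stabilize it.

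**Contributions.** We give an algorithm and a matching lower bound.

*Performance guarantee.* Let $d\ge 2$ be the state dimension, $d_z$ the joint state-input dimension, and $\nu\ge1$ the smoothness of the unknown term $h$. Define
$$\alpha=\frac{d-1}{d-1+\nu},\qquad \alpha_z=\frac{d_z-1}{d_z-1+\nu}.$$
Without noise, and under the assumptions summarized below, we prove the following worst-case bounds.

| Unknown term | Upper bound | Lower bound |
|---|---|---|
| $h(x)$ | $O(T^{\alpha})$ | $\Omega(T^{\alpha})$ |
| $h_0(x)+h_1(x)u$, bounded inputs | $O(T^{\alpha}\log^{1-\alpha}T)$ | $\Omega(T^{\alpha})$ |
| $h(x,u)$ | $O(T^{\alpha_z}\log^{1-\alpha_z}T)$ | not matched here |

For the first two rows, learning the model to accuracy $r^\nu$ takes about $r^{-d}$ measurements. A tour through them has length about $r^{1-d}$. Balancing $r^{1-d}$ against $Tr^\nu$ gives $T^\alpha$.

*Description of the algorithm.* The tour cannot simply be flown. The system may be underactuated, and each step away from optimal operation may cost a constant. Abandoning a refuted model may also cost a constant, because its trajectory may pay now in order to gain later. A constant cost per measurement would give only the exponent $d/(d+\nu)$.

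Our algorithm keeps following a refuted model's trajectory until that trajectory returns to where it was entered. On the way back, it skips the loops that pass through places where the model has failed. We show that this reduces the amortized cost of a failure to $O(r)$.

*Technical assumptions.* The cost is time-invariant and locally Lipschitz, the state is measured, the dynamics are Lipschitz, and $h$ is bounded. The true system is dissipative with respect to a bounded, exponentially trackable trajectory. The associated constants are known. No stability property is required of any other candidate model. The algorithm searches over models and trajectories, and we do not bound the computational cost of that search.

## II. Simultaneous System Identification and Control

We write $|\cdot|$ for the maximum norm and $x^{(i)}$ for the $i$th coordinate of $x$.

**Dynamics.** Consider
$$x_{t+1}=F_h(z_t)+w_t,\qquad F_h(x,u)=f(x)+g(x)u+h(x,u),$$
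where $z_t=(x_t,u_t)$, $x_t\in\mathbb R^d$, $d\ge2$, and $u_t$ lies in a closed set $\mathcal U\subseteq\mathbb R^{d_u}$. The functions $f,g$ are known, and $h$ belongs to a known class $\mathcal H$. The noise is arbitrary subject to $|w_t|\le\bar w\le1$. The deterministic case is $\bar w=0$.

Let $\mathcal X$ be a known set that the state cannot leave. The choice $\mathcal X=\mathbb R^d$ is allowed. The controller knows the cost $c(x,u)$, the bound $\bar w$, and constants $L\ge1$ and $\rho\in(0,1)$.

**Assumption 1 (Regularity).** For every $\hat h\in\mathcal H$, on $\mathbb R^d\times\mathcal U$ we have $|\hat h|\le L$, and $F_{\hat h}$ is continuous and $L$-Lipschitz in $x$. The cost is locally Lipschitz and satisfies $|c|\le L$ on $[0,1]^{d_z}$. Also, $x_1\in[0,1]^d$.

Unit cubes can be replaced by any known boxes by rescaling.

**Modes of operation.** A plan consists of a model and a way of operating it at an average cost $\lambda$.

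**Definition 1 (Plan).** A *plan* is a tuple $(\hat h,\lambda,V,\bar z)$, where $\hat h\in\mathcal H$, $\lambda\in\mathbb R$, the function $V:\mathbb R^d\to[-L,L]$ is $L$-Lipschitz, and $\bar z_s=(\bar x_s,\bar u_s)$, $s\ge0$, is a trajectory of $F_{\hat h}$ in $[0,1]^{d_z}$. It must have two properties.

1. For every $s$,
$$c(\bar z_s)-\lambda=V(\bar x_s)-V(\bar x_{s+1}).\tag{1}$$
2. For every $s$ and $x\in\mathcal X$, some trajectory $(\hat z_k)$ of $F_{\hat h}$ starting at $x$ satisfies
$$|\hat z_k-\bar z_{s+k}|\le L\rho^k|x-\bar x_s|,\qquad k\ge0.\tag{2}$$

**Assumption 2 (The true system has an optimal plan).** There is a plan $(h,\lambda^\star,V^\star,\bar z^\star)$ such that
$$c(x,u)-\lambda^\star\ge V^\star(x)-V^\star(F_h(x,u))\quad\text{on }\mathcal X\times\mathcal U.\tag{3}$$

No part of this plan is known to the controller. Note that $|\lambda^\star|\le L$ by (1).

**Remark 1 (Discussion of Assumption 2).** Inequality (3) is the dissipativity condition of economic MPC [2], [3], without strictness. For a positive definite quadratic cost, the stability assumption of [1] with $\sigma(x)=\|x\|^2$ and a long enough horizon gives the special case $\bar z^\star=0$, $\lambda^\star=0$, $V^\star=0$. The next proposition gives a sufficient condition that does not depend on the cost. It covers contracting systems.

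**Proposition 1.** *Let $\mathcal X\times\mathcal U\subseteq[0,1]^{d_z}$ be compact, with $F_h(\mathcal X\times\mathcal U)\subseteq\mathcal X$. Suppose Assumption 1 holds and every trajectory of $F_h$ in $\mathcal X$ has property (2). Then Assumption 2 holds for every Lipschitz cost, with a larger $L$ that depends only on $L$, $\rho$, and the Lipschitz constant of $c$.*

**Smoothness.** Let $\nu\ge1$ and $q=\lfloor\nu\rfloor$. We call a function *$\nu$-smooth* if it is bounded by $L$ and, on every cube of side $a\le1$, it is uniformly within $La^\nu$ of a polynomial of degree at most $q$. For suitable $L$, this covers any ball of the Hölder space $C^\nu$. By Sobolev embedding, it also covers any ball of the Matérn-$\nu$ reproducing kernel Hilbert space (RKHS), which on $\mathbb R^d$ is $H^{\nu+d/2}$.

We consider classes $\mathcal H$ whose members all have one of the following forms:

- **(i)** $h(x)$, with $h$ being $\nu$-smooth;
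- **(ii)** $h_0(x)+h_1(x)u$, with $h_0,h_1$ being $\nu$-smooth and $\mathcal U$ bounded;
- **(iii)** $h(x,u)$, with $h$ being $\nu$-smooth on $\mathbb R^{d_z}$.

**Control performance metric.** We use the benchmark of [1].

**Definition 2 (Dynamic regret).**
$$\mathrm{Regret}_T=\sum_{t=1}^Tc(x_t,u_t)-\inf_{u_1^\star,\dots,u_T^\star}\sum_{t=1}^Tc(x_t^\star,u_t^\star),$$
where $x_1^\star=x_1$ and $x^\star_{t+1}=F_h(x_t^\star,u_t^\star)+w_t$.

**Problem 1.** Find the smallest order of $\mathrm{Regret}_T$ that a causal controller can guarantee under Assumptions 1 and 2.

Throughout, $C$ denotes a constant that may change from line to line. It depends only on $L,\rho,\nu$, the dimensions, the local Lipschitz constants of $c$, and the stated bounds on $\mathcal H$ and $\mathcal U$.

## III. Algorithm

The algorithm has three layers: an MPC tracker, a sweep over candidate plans, and a search for $\lambda^\star$.

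### A. Tracking a Plan

Fix $N\ge1$ with $L\rho^N\le1/2$. Given a plan and a reference index $s$, the tracker finds inputs whose predicted trajectory satisfies (2) for $0\le k\le N$. It applies the first $N$ inputs and then replans from the measured state. The index $s$ increases by one at each step.

We call an uninterrupted run of the tracker a *leg*. For a leg from time $t_0$ to time $t_1$, with reference index $s_t$ at time $t$, define
$$\delta=|x_{t_0}-\bar x_{s_{t_0}}|,\qquad D_t=|z_t-\bar z_{s_t}|,\qquad e_t=|x_{t+1}-F_{\hat h}(z_t)|.$$
These are the initial error, the tracking error, and the prediction error. At $t=t_1$, $D_t$ compares only the states.

**Lemma 1 (Tracking).** *With $\mu=2^{-1/N}$, every leg satisfies*
$$D_t\le4L^{N+1}\Big(\mu^{t-t_0}\delta+\sum_{i=t_0}^{t-1}\mu^{t-i}e_i\Big),\qquad t_0\le t\le t_1.$$

Set $\Gamma=4L^{N+1}/(1-\mu)$ and $K=8\Gamma^2+1$. Fix an integer $N_1$ with $\Gamma\mu^{N_1}\le1/4$.

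### B. Sorties and Sweeps

A *sweep* has a target $\gamma$, a resolution $r\in\{1,\frac12,\frac14,\dots\}$, and a tolerance $\epsilon\le r$.

Tile $[0,1]^d$ by $r^{-d}$ closed cubes of side $r$, called *anchors*. Order them in a snake pattern, so that consecutive anchors share a face. A plan is *eligible* at an anchor $A$ if:

- $\lambda\le\gamma$;
- $\bar x_s\in A$ for infinitely many $s$; and
- $|x_{t+1}-F_{\hat h}(z_t)|\le\bar w$ for all transitions observed so far.

The sweep processes the anchors in order. While the current anchor has an eligible plan, it picks any such plan and runs Algorithm 1. Otherwise it passes to the next anchor, which takes no time. If it passes the last anchor, the sweep is *exhausted*.

A step with $e_t>\epsilon$ is a *surprise*. Its *label* is the half-open dyadic cube that contains $x_t$ and whose side is the smallest power of two that is at least $\max\{r,e_t\}$.

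> **Algorithm 1: Sortie from anchor $A$.**
>
> Choose $s$ with $\bar x_s\in A$, set $s^\dagger=\infty$, and start a leg. No labels are open. Repeat:
>
> 1. *Shortcut.* If the sortie has made at least $N_1$ steps and $x_t$ lies in some open labels, close all those labels and let $a$ be their largest side. If, in addition, some $s'\in(s,s^\dagger]$ has $|\bar x_{s'}-x_t|\le Ka$, set $s$ to the largest such index and start a new leg.
> 2. *Return.* If $s=s^\dagger$, the sortie is complete.
> 3. *Control.* Apply the tracker's input, observe $x_{t+1}$, and increase $s$ by one.
> 4. *Record.* If the step was a surprise, open its label, unless that label has already occurred in this sortie. At the first surprise, also fix $s^\dagger\ge s+N_1$ with $\bar x_{s^\dagger}\in A$.

A sweep also has a time limit. If a sortie is in progress when the limit is reached, the sweep stops as soon as that sortie has made at least $N_1$ steps.

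### C. Algorithm for Problem 1

Define the *overhead* $R$ in cases (i), (ii), and (iii), respectively, by
$$r^{1-d},\qquad r^{1-d}\log_2(2/r),\qquad r^{1-d_z}\log_2(2/r).$$
The constants $C_1,C_2$ below are fixed in Appendix A.

> **Algorithm 2: Search for the optimal average cost.**
>
> Set $I=[-L,L]$. Repeat the following round:
>
> 1. Let $\omega$ be the length of $I$. Let $r$ be the largest power of two with $r^\nu\le\omega/(16C_1)$, and set $\epsilon=r^\nu$.
> 2. Run a sweep with target $\max I$ and time limit $R/\epsilon$.
> 3. If $\omega>C_2\bar w$, run a sweep with the midpoint of $I$ as target and the same time limit. Replace $I$ by its upper three quarters if this sweep is exhausted, and by its lower three quarters otherwise.

The algorithm does not need to know $T$.

## IV. Regret Guarantees

**Theorem 1 (Upper bound).** *Under Assumptions 1 and 2, for every $T\ge2$, Algorithm 2 satisfies*
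$$\mathrm{Regret}_T\le C\bar wT+C\cdot\begin{cases}T^{\alpha}&\text{in case (i)},\\ T^{\alpha}\log^{1-\alpha}T&\text{in case (ii)},\\ T^{\alpha_z}\log^{1-\alpha_z}T&\text{in case (iii)}.\end{cases}$$
*The states and inputs are bounded uniformly in time.*

For the lower bound, consider $d$ tanks with levels $x\in\mathcal X=[0,1]^d$ and valves $u=(u_+,u_-)\in[0,\frac12]^{2d}$. The inflows and outflows are $v_+^{(i)}=(1-x^{(i)})u_+^{(i)}$ and $v_-^{(i)}=x^{(i)}u_-^{(i)}$. Let $\bar w=0$, $x_1=0$, and
$$F_h(x,u)=x+v_+-v_-+h(x),\qquad c=3v_+^{(1)}-v_-^{(1)}+\sum_{i\ge2}\big(v_+^{(i)}+v_-^{(i)}\big).\tag{4}$$
The contents of tank 1 can be sold, every other flow is charged, and $h$ is an unknown reaction rate.

**Theorem 2 (Lower bound).** *Let $\mathcal H$ consist of the functions $h(x)$ in a centered ball of $C^\nu$ with $\nu\ge1$, or of the Matérn-$\nu$ RKHS with $\nu>1$. There are $L$, $\rho$, and $c_0>0$ with the following property. For every large $T$ and every possibly randomized controller for (4), some $h\in\mathcal H$ satisfies Assumptions 1 and 2 and gives*
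$$\mathbb E\,\mathrm{Regret}_T\ge c_0T^\alpha.$$

Thus the noise-free minimax regret is $\Theta(T^\alpha)$ in case (i), and is within a logarithmic factor of this in case (ii). In case (i), regret $O(T^{3/4})$ can be guaranteed exactly when $\nu\ge(d-1)/3$. This does not contradict [1], whose assumptions differ.

For the Gaussian kernel $e^{-\|z-z'\|_2^2/2}$, the kernel family used in the experiments of [1], regret is polylogarithmic but cannot be uniformly bounded.

**Theorem 3 (Gaussian kernel).** *Let $\bar w=0$, and let $\mathcal H$ be a centered ball of the Gaussian RKHS, in $x$ or in $(x,u)$.*

1. *Under Assumptions 1 and 2, Algorithm 2 with $r=1$, $\epsilon=\omega/(16C_1)$, and $R=\log_2^{d_z+1}(1/\epsilon)$ has regret $O(\log^{d_z+2}T)$.*
2. *For $h=h(x)$, the minimax expected regret is $\Omega\big((\log T/\log\log T)^{d-1}\big)$. The hard instances have fixed $L,\rho$ and a finite input set that depends on $T$.*

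**Remark 2 (The price of traveling).** Take case (i) without noise, and suppose the controller could also read $h$ at one arbitrary state per step. Grid measurements would determine $h$ on the operating region to accuracy $O(2^{-j\nu/d})$ by time $2^j$.

During $[2^j,2^{j+1})$, the controller could then track a consistent plan with $\lambda\le\lambda^\star+2^{-j}$. By Lemma 1 and (1), its regret would be $O(T^{1-\nu/d}+\log T)$. For every $\nu>1$, this is polynomially smaller than the bound in Theorem 2.

## V. Related Work

*Adaptive control and MPC.* The closest work is [1], from which we take the system model and the benchmark. Related guarantees for regulation and tracking appear in [4]–[6]. Ho et al. [7] select models consistent with the data, as we do, and bound the number of mistakes. Our results concern the excess over an unknown optimal average cost.

*Episodic learning.* Regret bounds for deterministic systems with resets are given in [8], [9]. Kernel models with stochastic transitions are treated in [10], [11]. In these settings a new model can be adopted at each reset at no charge. Our count of surprises is an eluder argument [12], proved with the determinant method of barycentric spanners [13].

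*Learning without resets.* NeoRL [14] attains $O(\Gamma_T\sqrt T)$ regret under Gaussian noise, where $\Gamma_T$ is the information gain, with a drift condition on every policy in its class. Vinod et al. [15] compare against one-step optimal inputs. Ortner [16] uses cycles to learn finite Markov decision processes with deterministic transitions. We are not aware of an earlier matching rate for Problem 1.

*Optimization with movement costs.* Noise-free kernel bandits with free movement have regret exponent $\max\{0,1-\nu/d\}$ [17]. Movement costs are studied in [18]. Ordering queries along a short tour is an idea of [19], [20], and the worst-case length of such tours is classical [21]. In those problems the learner can move to any query point and stay there. Here the candidates are trajectories of possibly false models, which is why we need sorties and shortcuts.

## VI. Conclusion

Under Assumptions 1 and 2, we determined the regret exponent for learning a smooth deterministic control-affine system with a time-invariant cost. For an unknown drift, the bounds agree up to constants.

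We have not determined the exponent when $h$ depends nonlinearly on $u$, or the power of the logarithm for the Gaussian kernel. Time-varying costs and efficient selection of plans also remain open.

## Appendix

### A. Proof of Theorem 1

The *weight* $S$ of a sortie is the sum of the sides of its distinct labels. We use three lemmas, proved in Appendices B–D.

**Lemma 2 (Boundedness).** *For all $t$, $|z_t|\le C$.*

**Lemma 3 (Cost of a sweep).** *Over the first $\tau$ steps of any sweep,*
$$\sum_t(c(z_t)-\gamma)\le C\Big(r^{1-d}+\epsilon\tau+\sum_{\rm sorties}S\Big).$$

**Lemma 4 (Total weight).** *There is a constant $\kappa\in(0,1)$ such that, if $\epsilon=r^\nu$ and $\bar w\le\kappa\epsilon$, every sweep satisfies $\sum_{\rm sorties}S\le CR$.*

By (3), any $\tau$ consecutive steps of any controller satisfy
$$\sum_t(c(z_t)-\lambda^\star)\ge-2L-L\bar w\tau.\tag{5}$$
We can therefore fix $C_1\ge2L$ such that, whenever $\bar w\le\kappa\epsilon$, the first $\tau$ steps of a sweep obey
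$$\tau\lambda^\star-C_1(R+\epsilon\tau)\le\sum_tc(z_t)\le\tau\gamma+C_1(R+\epsilon\tau).\tag{6}$$

Set $C_2=2^{\nu+5}C_1/\kappa$. If $2L\le C_2\bar w$, the theorem follows from Lemma 2 and (5). Otherwise every round has $\omega\ge\frac34C_2\bar w$. Since
$$2^{-\nu}\frac{\omega}{16C_1}\le\epsilon\le\frac{\omega}{16C_1},$$
every round has $\bar w\le\kappa\epsilon$.

*The interval always contains $\lambda^\star$.* The true plan is consistent with the data and visits some anchor infinitely often. A sweep can thus be exhausted only if $\gamma<\lambda^\star$. If instead it runs for $\tau\ge R/\epsilon$ steps, then (6) gives
$$\lambda^\star\le\gamma+4C_1\epsilon\le\gamma+\omega/4.$$
Both updates of $I$ therefore retain $\lambda^\star$. In particular, the sweep in line 2 is never exhausted, so each completed round lasts at least $R/\epsilon$ steps.

*Each round has excess cost at most $CR$.* A sweep lasts at most $R/\epsilon+N_1+1$ steps, and $\gamma-\lambda^\star\le\omega\le C\epsilon$. By (6), a round or any initial part of it contributes at most $CR$ to $\sum_t(c(z_t)-\lambda^\star)$.

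*Summation.* Let $r,\epsilon,R$ belong to the round containing time $T$. Either it is the first round, or the preceding round was completed. The parameters of consecutive rounds differ by bounded factors, so
$$R/\epsilon\le CT.\tag{7}$$

Each resolution is used in a bounded number of rounds that shrink $I$. Because $d\ge2$, their overheads sum geometrically to at most $CR$. Completed rounds that do not shrink $I$ cost at most $C\epsilon\le C\bar w$ per step. Applying (5) to the clairvoyant controller gives
$$\mathrm{Regret}_T\le CR+C\bar wT.$$

In case (i), $R=(R/\epsilon)^\alpha$. In case (ii), $R=(R/\epsilon)^\alpha\log_2^{1-\alpha}(2/r)$. Case (iii) is the same with $\alpha_z$. Inequality (7) also gives $\log(2/r)\le C\log T$, which completes the proof. ∎

### B. Proofs of Lemmas 1 and 2

*Lemma 1.* Suppose the tracker replans at time $b$ with state error $\delta_b$. For $k\le N$, the Lipschitz property gives
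$$|x_{b+k}-\hat x_k|\le L^N\sum_{i=b}^{b+k-1}e_i.$$
Together with (2), this yields, for $0\le k<N$,
$$D_{b+k}\le L\delta_b+L^N\sum_{i=b}^{b+k-1}e_i,\qquad \delta_{b+N}\le\frac{\delta_b}{2}+L^N\sum_{i=b}^{b+N-1}e_i.$$
Iterate the second inequality and substitute into the first. ∎

*Lemma 2.* Every prediction error is at most $3L$, so every label has side at most $6L$. A leg that follows a shortcut thus starts with error at most $6KL$.

A sortie makes at least $N_1$ steps before it ends or is stopped. By Lemma 1, if it starts with error $\delta$, it ends with error at most $\delta/4+\Gamma(6KL+3L)$.

All references lie in the unit cube, so changing plans adds at most $1$ to the error. The initial errors of all sorties are therefore bounded. Lemma 1 then bounds every $D_t$. ∎

### C. Proof of Lemma 3

Consider a sortie, or an initial part of one, with initial error $\delta$, duration $n$, and weight $S$. Let $E$ be the sum of all its tracking errors, including the terminal error of each leg.

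Each shortcut closes a label of some side $a$ and starts a leg with error at most $Ka$. Lemma 1 gives
$$E\le\Gamma\Big(\delta+KS+\sum_te_t\Big).\tag{8}$$

*Step 1: Repeated surprises.* Fix a label $Q$ of side $a$. At most $N_1+2$ surprises with label $Q$ occur before or at the time $Q$ is closed, or in total if it is never closed. These are the surprises in the first $N_1$ steps, the one that opens $Q$, and the one at the closing time. Each has $e_t\le a$.

Suppose $Q$ is closed at time $t'$. By the shortcut rule, every reference state used after time $t'$ is more than $Ka$ away from $x_{t'}\in Q$. Any later surprise with label $Q$ therefore has
$$D_t\ge(K-1)a\ge(K-1)e_t.$$
Summing over all labels and over the steps that are not surprises,
$$\sum_te_t\le\epsilon n+(N_1+2)S+\frac{E}{8\Gamma^2}.$$
Substituting (8) and rearranging gives
$$\sum_te_t\le\frac{\delta}{7\Gamma}+C(S+\epsilon n),\qquad E\le C(\delta+S+\epsilon n).\tag{9}$$

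*Step 2: Contraction between sorties.* Let $\delta'$ be the final error of a complete sortie. Either the sortie has a single leg of length at least $N_1$, or its last leg starts with error at most $KS$. By Lemma 1 and (9),
$$\delta'\le\frac\delta4+\Gamma\Big(KS+\sum_te_t\Big)\le\frac\delta2+C(S+\epsilon n).\tag{10}$$

*Step 3: Cost of a sortie.* By (1), Lemma 2, and the Lipschitz properties of $c$ and $V$, each leg satisfies
$$\sum_{t=t_0}^{t_1-1}(c(z_t)-\lambda)\le V(x_{t_0})-V(x_{t_1})+C\sum_{t=t_0}^{t_1}D_t.$$
All legs of a sortie use the same $V$, so these terms telescope.

A complete sortie starts and ends with its reference in the same anchor. The remaining difference of $V$ is then at most $L(\delta+r+\delta')$. A complete sortie also contains a surprise, so $r\le S$. Using $\lambda\le\gamma$, (9), and (10), we obtain
$$\sum_t(c(z_t)-\gamma)\le C(\delta+S+\epsilon n).\tag{11}$$
For the last, possibly incomplete, sortie, the same bound holds with an additional $2L$.

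*Step 4: Summing along the tour.* Index the sorties by $k$. Suppose the sweep advances $m_k$ anchors between sorties $k$ and $k+1$. Then $\delta_{k+1}\le\delta_k'+(m_k+1)r$, so (10) gives
$$\delta_{k+1}\le\delta_k/2+C(S_k+\epsilon n_k)+m_kr.$$
Since $\sum_km_k\le r^{-d}$ and $\delta_1\le C$,
$$\sum_k\delta_k\le C\Big(r^{1-d}+\epsilon\tau+\sum_kS_k\Big).$$
Summing (11) proves the lemma. ∎

### D. Proof of Lemma 4

We first record a counting argument.

**Lemma 5.** *Let $0<\zeta\le B$. For $i=1,\dots,n$, let $p_i,\psi_i\in\mathbb R^M$ satisfy $|p_i|\le B$ and $|\psi_i|\le1$. Suppose $|p_i^\top\psi_l|\le\zeta$ for $l<i$, and $|p_i^\top\psi_i|\ge2M\zeta$. Then $n\le M\log_2(\sqrt M B/\zeta)$.*

*Proof.* Start with the coordinate vectors scaled by $\zeta/B$, and add the $\psi_i$ one at a time. Before adding $\psi_i$, choose among the available vectors a basis $b_1,\dots,b_M$ of largest absolute determinant.

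Each $|p_i^\top b_k|$ is at most $\zeta$, so some coordinate of $\psi_i$ in this basis has magnitude at least $2$. Exchanging that basis vector for $\psi_i$ at least doubles the determinant. The largest determinant starts at $(\zeta/B)^M$ and never exceeds $M^{M/2}$. ∎

*Step 1: One label.* Fix a dyadic cube $Q$ of side $a\in[r,6L]$. Let $n_Q$ be the number of sorties in which $Q$ is a label. Put $\vartheta=\epsilon$ if $a=r$, and $\vartheta=a/2$ otherwise. Then $\vartheta\ge\epsilon$ and $a^\nu\le C\vartheta$.

From the $i$th such sortie, take one surprise point $z_i$ with label $Q$. Let $\Delta_i=\hat h_i-h$, where $\hat h_i$ is that sortie's model. Eligibility gives
$$|\Delta_i(z_l)|\le2\bar w\quad(l<i),\qquad|\Delta_i(z_i)|>\vartheta-\bar w.\tag{12}$$

Consider cases (i) and (ii). Let $M$ be the dimension of the polynomials of degree at most $q$ in $x$, taken to be affine in $u$ in case (ii). Set $\kappa=1/(6M+2)$. Split $Q$ into a bounded number of subcubes on which every $\Delta_i$ is within $\kappa\vartheta$ of such a polynomial.

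Group the indices by subcube and by a coordinate of $\Delta_i(z_i)$ of largest magnitude. Within a group, (12) shows that the $i$th polynomial has magnitude at most $3\kappa\vartheta$ at earlier points. At $z_i$, its magnitude is at least $(1-2\kappa)\vartheta=6M\kappa\vartheta$.

Apply Lemma 5 with $\zeta=3\kappa\vartheta$, using monomials rescaled to the subcube as features. This gives
$$n_Q\le C\log(2+B/\vartheta),\tag{13}$$
where $B$ bounds the $\Delta_i$ on $Q$, or their coefficient functions in case (ii). The same bound applies to any subsequence of the sorties. Taking $B=2L$ gives
$$n_Q\le C\log(2+1/a).\tag{14}$$

By Lemma 2, at most $Ca^{-d}$ cubes of side $a$ occur. Summing $a\,n_Q$ over cubes and dyadic sides proves case (ii).

In case (iii), use polynomials in $(x,u)$ and also split the bounded range of the inputs into $O(a^{-d_u})$ cubes. This multiplies (14) by $Ca^{-d_u}$ and proves that case.

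*Step 2: Removing the logarithm in case (i).* It suffices to show that, for each side $a$,
$$\sum_{Q\text{ of side }a}n_Q\le Ca^{-d}.\tag{15}$$
For $a\ge1/2$, this follows from (14).

For smaller $a$, we use the Remez inequality [22]. It states that if $P$ has degree at most $q$, $G\subset\mathbb R^d$ is a cube, and $G'\subseteq G$ has positive measure, then
$$\sup_G|P|\le\Big(\frac{4d\,\mathrm{vol}\,G}{\mathrm{vol}\,G'}\Big)^q\sup_{G'}|P|.$$

Let $m=2^k$ with $k\ge1$ and $ma\le1$. Let $G$ be a dyadic cube of side $ma$, made up of $m^d$ cells of side $a$. We claim that there is a constant $C_3$ with the following property. Once more than $C_3m^{d-1/q}$ of these cells contain data, every consistent model satisfies
$$\sup_G|\hat h-h|\le Cm^{\nu+1}\vartheta.\tag{16}$$

To prove the claim, approximate a coordinate of $\hat h-h$ on $G$ by a polynomial $P$, with error at most $Cm^\nu\vartheta$. At the data points, $|P|\le\xi$ for some $\xi\le Cm^\nu\vartheta$.

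Suppose $\sup_G|P|>m\xi$. The gradient of $P$ on $G$ is at most $C\sup_G|P|/(ma)$. Hence $|P|\le(C/m)\sup_G|P|$ throughout every cell that contains data. By the Remez inequality, there are at most $C_3m^{d-1/q}$ such cells, a contradiction. This proves (16).

Now order the labeled cells of $G$ by the first sortie in which they occur, breaking ties arbitrarily. For every cell beyond the first $C_3m^{d-1/q}$, inequality (16) holds in all sorties after its first. By (13), such a cell has $n_Q\le C_4k$ for a constant $C_4$.

At most $C(ma)^{-d}$ cubes $G$ are visited. Therefore
$$\#\{Q\text{ of side }a:\ n_Q>C_4k\}\le C2^{-k/q}a^{-d},\qquad1\le k\le\log_2(1/a).$$
Sum this tail bound, using (14) beyond the largest $k$. The result is
$$\sum_Qn_Q\le Ca^{-d}\Big(1+\sum_{k\ge1}2^{-k/q}+a^{1/q}\log(2+1/a)\Big)\le Ca^{-d}.$$
This is (15). ∎

### E. Proof of Theorem 2

Under Assumption 2 without noise, the clairvoyant controller can track the optimal plan and pay at most $T\lambda^\star+C$. By (5), every controller therefore satisfies
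$$\mathrm{Regret}_T\ge\sum_{t<\tau}(c(z_t)-\lambda^\star)-C\qquad\text{for every }\tau\le T+1.\tag{17}$$

*The instances.* Let $m$ be even and $r=1/(2m)$. Partition $[\frac14,\frac34]^d$ into $m^d$ cubes of side $r$, with centers $y_j$. Fix a smooth $\phi$ supported in $(-\frac14,\frac14)^d$, with $0\le\phi\le\phi(0)=1$. Define
$$h_j=(\varphi_j,0,\dots,0),\qquad\varphi_j(x)=\eta\,\phi\big((x-y_j)/r\big),\qquad\eta=\kappa_0r^\nu.$$
By scaling, the $C^\nu$ and $H^{\nu+d/2}$ norms of $h_j$ are at most $C\kappa_0$. A small constant $\kappa_0$ therefore gives $h_j\in\mathcal H$ and $\eta\le1/16$. The supports are at least $r/2$ apart.

The set $\mathcal X$ is invariant. Indeed, the nominal dynamics preserve it, and on the support of $h_j$ the next level of tank 1 is at most $7/8+\eta$.

*Verification of Assumption 2.* From (4),
$$c\ge v_+^{(1)}-v_-^{(1)}\ge F_{h_j}^{(1)}(x,u)-x^{(1)}-\eta.$$
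This is (3) with $\lambda^\star=-\eta$ and $V^\star(x)=-x^{(1)}$ on $\mathcal X$. Equality holds at the equilibrium $x=y_j$ with $v_-^{(1)}=\eta$ and all other flows zero.

To track that equilibrium, choose the flows
$$v_+=\tfrac18\max\{y_j-x,0\},\qquad v_-=\tfrac18\max\{x-y_j,0\}+h_j(x),$$
with coordinatewise maxima. Then $x-y_j$ shrinks by the factor $7/8$ at each step. The corresponding valve settings are at most $1/8+4\eta\le1/2$. They are Lipschitz in $x$ uniformly in $m$, because $x^{(i)}$ or $1-x^{(i)}$, as appropriate, is at least $1/4$ wherever the flow is nonzero. Hence (2) holds with $\rho=7/8$ and a fixed $L$.

*The search.* Fix the controller's random seed and run it with $h=0$. Let $\tau_j$ be the first $t\le T$ at which $x_t$ lies in the support of $h_j$, or $T+1$ if there is none. The run with $h=h_j$ agrees with this one up to and including the state $x_{\tau_j}$.

For $t<\tau_j$, (4) gives
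$$c(z_t)\ge|x_{t+1}-x_t|+2\big(x_{t+1}^{(1)}-x_t^{(1)}\big).$$
The last term telescopes, so (17) yields
$$\mathrm{Regret}_T(h_j)\ge\sum_{t<\tau_j}|x_{t+1}-x_t|+\eta(\tau_j-1)-C.\tag{18}$$

Order the indices by $\tau_j$, and take $j$ in the later half. If $\tau_j=T+1$, the second term in (18) is $\eta T$. Otherwise the trajectory has met at least $m^d/2$ other supports before $\tau_j$, so the first term is at least $m^dr/4=m^{d-1}/8$.

Averaging over $j$ and the seed,
$$\max_j\mathbb E\,\mathrm{Regret}_T(h_j)\ge\tfrac12\min\Big\{\kappa_0(2m)^{-\nu}T,\ \frac{m^{d-1}}8\Big\}-C.$$
Choose $m$ of order $T^{1/(d-1+\nu)}$. ∎

### F. Proof of Theorem 3

*Part 1.* Functions in a Gaussian RKHS ball extend to entire functions that are uniformly bounded on bounded sets. Rescale the box of Lemma 2 to $[-1,1]^{d_z}$. By Cauchy's estimates, each $\hat h-h$ has bounded Taylor coefficients, and truncation at degree $k$ has error at most $C2^{-k}$.

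Choose $k=O(\log(1/\epsilon))$ so that this error is at most $\zeta=\epsilon/(2M+1)$, where $M\le(k+1)^{d_z}$ is the number of monomials. Apply Lemma 5 to each output coordinate. It shows that at most $C\log^{d_z+1}(1/\epsilon)$ sorties of a sweep contain a surprise.

Since $r=1$, each sortie has bounded weight. The conclusion of Lemma 4 therefore holds. The argument of Appendix A now gives $O(\log T)$ rounds, each with excess cost $O(\log^{d_z+1}T)$.

*Part 2.* Take $\mathcal X=[0,1]^d$ and
$$F_h(x,u)=u+h(x),\qquad c=|u-x|+2\big(u^{(1)}-x^{(1)}\big).$$
Let $\mathcal U=\{b_1,\dots,b_m\}^d$ with $b_l=\frac14+\frac l{2m}$ and $m$ even, and let $x_1\in\mathcal U$. For $y\in\mathcal U$, set $h_y=(\varphi_y,0,\dots,0)$, where
$$\varphi_y(x)=\pm\kappa_0\big(2^m\sqrt{m!}\big)^{-d}e^{-\|x\|_2^2/2}\prod_{i=1}^d\ \prod_{l:\,b_l\ne y^{(i)}}\big(x^{(i)}-b_l\big).$$
Choose the sign so that $\varphi_y(y)>0$. Then $\varphi_y$ vanishes at the other points of $\mathcal U$, and $\varphi_y(y)\ge m^{-Cm}$.

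The functions $e^{-\|x\|_2^2/2}x^\beta/\sqrt{\beta!}$ are orthonormal in the RKHS, so $\varphi_y$ has norm at most $\kappa_0$. For a small constant $\kappa_0$, we have $h_y\in\mathcal H$ and $|h_y|\le1/4$, and $h_y$ is $\frac12$-Lipschitz. Proposition 1 then gives Assumption 2 with constants independent of $m$.

The constant input $y$ has an equilibrium $\bar x=y+h_y(\bar x)$. Its cost is $-\varphi_y(\bar x)\le-\frac23\varphi_y(y)$, so $\lambda^\star\le-\frac23m^{-Cm}$.

Until the state first equals $y$, the run agrees with the run for $h=0$. The search argument of Appendix E therefore gives regret at least
$$\tfrac12\min\big\{\tfrac23m^{-Cm}T,\ m^{d-1}/8\big\}-C.$$
Take $m$ to be a small constant multiple of $\log T/\log\log T$. ∎

### G. Proof of Proposition 1

We use the classical vanishing-discount argument. Let $V_\beta$ be the optimal cost with discount factor $\beta\in(0,1)$. Tracking a nearly optimal trajectory from another initial state shows that $V_\beta$ is Lipschitz with constant $L\,\mathrm{Lip}(c)/(1-\rho)$.

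By the Arzelà–Ascoli theorem, along some sequence $\beta\to1$, the functions $V_\beta-V_\beta(x_1)$ converge uniformly to a limit $V^\star$, and $(1-\beta)V_\beta(x_1)$ converges to a limit $\lambda^\star$. Passing to the limit in the Bellman equation gives
$$\lambda^\star+V^\star(x)=\min_{u\in\mathcal U}\big[c(x,u)+V^\star(F_h(x,u))\big].$$
This implies (3), and any trajectory that uses minimizing inputs satisfies (1). Finally, extend $V^\star$ to $\mathbb R^d$ with the same bound and Lipschitz constant. ∎

## References

[1] H. Zhou and V. Tzoumas, "Simultaneous system identification and model predictive control with no dynamic regret," *IEEE Trans. Robotics*, 2025. arXiv:2407.04143.

[2] D. Angeli, R. Amrit, and J. B. Rawlings, "On average performance and stability of economic model predictive control," *IEEE Trans. Automatic Control*, 2012.

[3] M. A. Müller and L. Grüne, "Economic model predictive control without terminal constraints for optimal periodic behavior," *Automatica*, 2016.

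[4] N. M. Boffi, S. Tu, and J.-J. E. Slotine, "Regret bounds for adaptive nonlinear control," *L4DC*, 2021.

[5] J. Köhler, "Certainty-equivalent adaptive MPC for uncertain nonlinear systems," arXiv:2603.17843, 2026.

[6] A. Navsalkar, H. Zhou, and V. Tzoumas, "Self-adaptive learning and model predictive control for tracking unknown dynamics with no regret," arXiv:2607.26370, 2026.

[7] D. Ho, H. M. Le, J. C. Doyle, and Y. Yue, "Online robust control of nonlinear systems with large uncertainty," *AISTATS*, 2021.

[8] Z. Wen and B. Van Roy, "Efficient exploration and value function generalization in deterministic systems," *NeurIPS*, 2013.

[9] C. Ni, L. F. Yang, and M. Wang, "Learning to control in metric space with optimal regret," *Allerton*, 2019.

[10] S. Kakade, A. Krishnamurthy, K. Lowrey, M. Ohnishi, and W. Sun, "Information theoretic regret bounds for online nonlinear control," *NeurIPS*, 2020.

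[11] H. Hu and D. Simchi-Levi, "Minimax regret for Sobolev kernel-based reinforcement learning," arXiv:2610.34045, 2026.

[12] D. Russo and B. Van Roy, "Eluder dimension and the sample complexity of optimistic exploration," *NeurIPS*, 2013.

[13] B. Awerbuch and R. Kleinberg, "Adaptive routing with end-to-end feedback: Distributed learning and geometric approaches," *STOC*, 2004.

[14] B. Sukhija, L. Treven, F. Dörfler, S. Coros, and A. Krause, "NeoRL: Efficient exploration for nonepisodic RL," *NeurIPS*, 2024.

[15] A. P. Vinod, A. Israel, and U. Topcu, "On-the-fly control of unknown nonlinear systems with sublinear regret," arXiv:2206.11103, 2022.

[16] R. Ortner, "Online regret bounds for Markov decision processes with deterministic transitions," *Theoretical Computer Science*, 2010.

[17] S. Iwazaki, "Gaussian process upper confidence bound achieves nearly-optimal regret in noise-free Gaussian process bandits," arXiv:2502.19006, 2025.

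[18] T. Koren, R. Livni, and Y. Mansour, "Multi-armed bandits with metric movement costs," *NeurIPS*, 2017.

[19] J. P. Folch et al., "SnAKe: Bayesian optimization with pathwise exploration," *NeurIPS*, 2022.

[20] Q. Chen and R. Al Kontar, "The traveling bandit: A framework for Bayesian optimization with movement costs," arXiv preprint, 2024.

[21] L. Few, "The shortest path and the shortest road through $n$ points," *Mathematika*, 1955.

[22] Yu. A. Brudnyi and M. I. Ganzburg, "On an extremal problem for polynomials in $n$ variables," *Math. USSR-Izvestiya*, 1973.
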